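# SMOOTHNESS OFF THE INNER RANGE AND THE LIMITS OF CONVEX COMPOSITIONAL OPTIMIZATION WITH MARKOV SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider minimizing a convex composition $f(g(x))$ over the unit ball of $\Re^n$ from $T$ first-order samples, whose bounded additive errors have correlation time $\tau$ and are unaffected by the queries. Following Wang and Liu (2016), we assume that $g$ is smooth and that $\nabla f$ is Lipschitz on the range of $g$. We show that the best attainable error is governed by the modulus of continuity $\omega$ of $\nabla f$ *off* that range. Let $\delta=\sqrt{\tau/T}$ be small and put $\Delta=\delta\,\omega(\delta)$. If $n\ge \Delta^{-1/2}\log T$, the minimax error is $\min\{\omega(\delta),(n\Delta^2)^{1/3}\}$, up to a factor $\mathcal O(\log^{1/3}T)$. For a globally $L$-Lipschitz gradient this reads
$$\min\Big\{1,\ L\sqrt{\tau/T},\ \big(L\sqrt n\,\tau/T\big)^{2/3},\ (n\tau/T)^{1/3}\Big\}.$$
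We also determine the effect of weak convexity of $f$. The lower bound holds for all randomized methods, even with exact derivatives. The upper bound counts every query.

## 1 INTRODUCTION

Consider the problem
$$\min_{x\in X}\{F(x)=f(g(x))\},\qquad X=\{x\in\Re^n:\|x\|\le1\},\tag{1}$$
in which $F$ is convex, while $f:\Re^m\mapsto\Re$ and $g:X\mapsto\Re^m$ need not be. Both layers are observed through a simulator with Markov errors.

Wang and Liu (2016) proved that stochastic compositional gradient descent (SCGD) has error $\mathcal O(T^{-1/6})$ after $T$ queries, and they conjectured $\mathcal O(T^{-1/4})$. They left the dependence on the Lipschitz constants unspecified. Their Assumption 1(iii) asks that $\nabla f$ be Lipschitz on the range $Y=g(X)$, which is all that is needed to make $F$ smooth. A method, however, knows $Y$ only approximately, so it queries $f$ outside $Y$. Their proofs accordingly use the unrestricted smoothness stated in their introduction. Two kinds of smoothness are therefore involved, and one of them is invisible in the objective.

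In this paper we fix the smoothness on $Y$ and ask how far any method can improve the error, given the smoothness off $Y$. We answer this for every concave modulus of continuity when the dimension is large. The condition $n\ge\sqrt{T/\tau}\log T$ always suffices, where $\tau$ is the correlation time of the noise. The answer has three consequences for nonconvex $f$.

- The best dimension-free guarantee is $\Theta(\omega(\sqrt{\tau/T}))$. Thus a dimension-free rate $T^{-1/4}$ is attainable exactly when $\nabla f$ is $\frac12$-Hölder, and $T^{-1/6}$ exactly when it is $\frac13$-Hölder.
- For globally $L$-smooth $f$, there is a range of horizons on which the optimal error is $(L\sqrt n\,\tau/T)^{2/3}$, up to a logarithmic factor.
- With smoothness on $Y$ alone, the optimal error is $\min\{1,(n\tau/T)^{1/3}\}$, up to the same factor.

For independent samples, Wang, Fang, and Liu (2017) obtained the rates $T^{-1/4}$ and $T^{-2/7}$. Zhang and Lan (2020) reached $T^{-1/2}$, even for nonsmooth $f$, when the layers are convex and suitably monotone. Jiang et al. (2022) reached it by variance reduction with smooth sample functions. For Markov samples without composition the optimal rate is $\sqrt{\tau/T}$; see (Duchi et al. 2012), and (Beznosikov et al. 2023) for the strongly convex case. To our knowledge, earlier lower bounds for (1) have this order and show no dependence on $n$ or on smoothness off $Y$.

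The closest techniques come from approximately convex optimization, where function values are corrupted by an adversary and no gradients are given; see (Singer and Vondrák 2015), (Risteski and Li 2016) and (Pasechnyuk-Vilensky et al. 2023). We borrow the idea of hiding a direction behind a radial function, and Lemma 3 is a smooth relative of the Risteski–Li construction. Our oracle has no adversary and may return exact derivatives. The additional step is to let the uncertainty about $Y$ do the adversary's work, within a prescribed modulus $\omega$.

Our algorithm combines several known devices:

- the accelerated method of Lan (2012);
- Jacobian-corrected tracking (Ruszczyński 2021; Chen, Sun, and Yin 2021);
- integration of sampled derivatives along segments (Arjevani et al. 2020);
- ball smoothing (Flaxman, Kalai, and McMahan 2005; Risteski and Li 2016).

The main difficulty is that every smoothing point needs an inner estimate as accurate as one built from the entire budget. We obtain these estimates from Jacobians, and Lemma 7 controls the resulting dependence between their errors and the smoothing variable.

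**Notation** We write $x'$ for the transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $\nabla g$ is $n\times m$, $\Pi$ is Euclidean projection, and $F^*$ is the optimal value. A function is $L$-smooth if its gradient is $L$-Lipschitz. All constants in $\mathcal O(\cdot)$ in the theorems and proofs are universal.

## 2 ORACLE, ASSUMPTIONS, AND ALGORITHM

At query $t=1,\dots,T$, a method submits $x\in X$ and receives $g(x)+v_t$ and $\nabla g(x)+\tilde v_t$. It then submits any $y\in\Re^m$ and receives $\nabla f(y)+w_t$. Finally it outputs $\hat x\in X$. Methods may be randomized and may know $T$ and all parameters below.

Fix $\mu\in[0,\infty]$ and a nondecreasing concave function $\omega:[0,\infty)\mapsto[0,1]$ with $\omega(s)\ge\min\{s,1\}$.

**Assumption 1 (Smoothness On and Off the Range)**

(i) On $X$, the function $F$ is convex, $\|\nabla g\|\le1$, and $\nabla g$ is 1-Lipschitz.

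(ii) The function $f$ is differentiable on $\Re^m$ with $\|\nabla f\|\le1/2$, and $\nabla f$ is 1-Lipschitz on $Y=g(X)$.

(iii) For all $y,\bar y\in\Re^m$ we have $\|\nabla f(y)-\nabla f(\bar y)\|\le\omega(\|y-\bar y\|)$. If $\mu<\infty$, then $f+\frac\mu2\|\cdot\|^2$ is convex.

Parts (i) and (ii) make $F$ 2-smooth. Part (iii) is vacuous when $\omega\equiv1$ and $\mu=\infty$.

**Assumption 2 (Markov Noise)** The error process is unaffected by the queries and independent of the method's randomization. Let $\mathscr F_s$ be generated by the errors up to time $s$. There is $\rho\in[0,1)$ such that each $\xi\in\{v,\tilde v,w\}$ satisfies
$$\|\xi_t\|_F\le1,\qquad \|\mathbf E[\xi_t\mid\mathscr F_s]\|_F\le\rho^{t-s},\qquad 0\le s<t.$$

We put
$$\tau=\frac1{1-\rho},\qquad \delta=\sqrt{\frac\tau T},\qquad \Delta=\delta\,\omega(\delta),$$
and define
$$R(n)=\min\Big\{\omega(\delta),\ \sqrt{(1+\mu)\Delta},\ (n\Delta^2)^{1/3}\Big\}.\tag{2}$$
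Here $\delta$ is the accuracy with which an inner value can be estimated, and $\Delta$ bounds the Taylor remainder of $f$ at that distance.

**Example 1 (SCGD Needs Smoothness Off the Range)** Let $n=1$, $g(x)=(x,0)$, and $f(s,t)=\frac14s^3/(s^2+\sin^4t)$, with value zero where the denominator vanishes. Since $|f(s,t)-s/4|\le\frac18\sin^2t$, the function is differentiable everywhere and $\nabla f=(1/4,0)$ on $Y$. Direct differentiation gives $\|\nabla f\|\le1/2$, so parts (i) and (ii) hold with $F(x)=x/4$.

Let the only errors be i.i.d. uniform on $[-1,1]$, in the second coordinate of $g$, and start SCGD at $x_0=0$, $y_0=0$. Almost surely its inner estimates have the form $(0,t)$ with $0<|t|\le1$, where $\partial f/\partial s=0$. Hence $x_k=0$ forever, whatever the stepsizes.

We now describe a method that needs no smoothness off $Y$. Let $T\ge100\tau$ and $\varepsilon=\max\{R(n),\sqrt\Delta\}$. If $\varepsilon>1/4$, the method returns $0$. Otherwise set
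$$h=\frac\Delta\varepsilon,\quad K=\Big\lceil\frac{\omega(\delta)}{\varepsilon^2}\Big\rceil,\quad N=\Big\lfloor\frac T{5K}\Big\rfloor,\quad \alpha=\frac1{8\varepsilon K^2},\quad \beta_k=\frac2{k+1},\quad X_0=(1-\sqrt\varepsilon)X.$$
The smoothing radius is $r=h\sqrt n$ if $n\Delta^2\le\varepsilon^3$, and $r=0$ otherwise. In both cases $r\le\sqrt\varepsilon$.

A *batch* consists of $N$ consecutive queries. To estimate $g(x+d)-g(x)$ with one batch, draw $U_1,\dots,U_N$ independently and uniformly from $[0,1]$, and query the Jacobian at the points $x+U_id$. With $V$ denoting the average Jacobian error, this gives
$$I(x,d)=\frac1N\sum_{i=1}^N\nabla g(x+U_id)'d+V'd.\tag{3}$$

**Algorithm 1** Smoothed Compositional Gradient Method

**Input:** $x_0=\bar x_0=z_0=0$, $y_0=0$. For $k=1,\dots,K$:

1. Set $x_k=(1-\beta_k)\bar x_{k-1}+\beta_kz_{k-1}$.
2. Use one batch for $I$ and one for an average $g(x_k)+\bar v_k$, and set
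$$y_k=(1-\beta_k)\big(y_{k-1}+I(x_{k-1},x_k-x_{k-1})\big)+\beta_k\big(g(x_k)+\bar v_k\big).$$
3. Draw $Z_k$ uniformly from $X$. Set $\hat x_k=x_k+rZ_k$ and $\hat y_k=y_k+I(x_k,rZ_k)$.
4. Average one batch of outer gradients at $\hat y_k$, then one batch of Jacobians at $\hat x_k$, and form
$$G_k=(\nabla g(\hat x_k)+\bar V_k)(\nabla f(\hat y_k)+\bar w_k).$$
5. Set $z_k=\Pi_{X_0}(z_{k-1}-\alpha kG_k)$ and $\bar x_k=(1-\beta_k)\bar x_{k-1}+\beta_kz_k$.

**Output:** $\hat x=\bar x_K/(1-\sqrt\varepsilon)$.

The algorithm makes $5KN\le T$ queries, and all its inner queries lie in $X$.

## 3 MAIN RESULTS

Our first result limits every method. Write $n_T=n/\log T$.

**Theorem 1 (Lower Bound)** There are universal constants $c>0$ and $C_0\ge100$ with the following property. Suppose that $T\ge C_0\tau$ and $n_T^2\Delta\ge1$. Then for every method there is an instance satisfying Assumptions 1-2, with $m=n+\mathcal O(\log T)$, on which
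$$\mathbf E[F(\hat x)-F^*]\ge c\,R(n_T).$$
In this instance $\tilde v_t=0$, $w_t=0$, and $\{v_t\}$ is a stationary finite-state Markov chain. The bound remains true if outer queries also return the exact value of $f$.

These instances satisfy Assumptions 1-2 of Wang and Liu (2016). They depend on $T$, as is usual for minimax bounds.

**Theorem 2 (Upper Bound)** Let Assumptions 1-2 hold and let $T\ge100\tau$. For all $n$ and $m$, the output of Algorithm 1 satisfies
$$\mathbf E[F(\hat x)-F^*]\le\mathcal O\big(\max\{R(n),\sqrt\Delta\}\big).$$
The right side is always $\mathcal O(\omega(\delta))$, and it is $\mathcal O(R(n))$ when $n^2\Delta\ge1$.

Let $\mathcal E_n(T)$ be the infimum over methods of the worst expected error under Assumptions 1-2, with $m$ arbitrary. The two theorems give the following.

**Corollary 1 (Minimax Error)** If $T\ge C_0\tau$ and $n\ge\Delta^{-1/2}\log T$, then
$$c\,R(n/\log T)\le\mathcal E_n(T)\le\mathcal O(R(n)).$$
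The two sides differ by at most a factor $\mathcal O(\log^{1/3}T)$. Moreover, for every $T\ge C_0\tau$,
$$\sup_n\mathcal E_n(T)=\Theta\Big(\min\big\{\omega(\delta),\sqrt{(1+\mu)\Delta}\big\}\Big).$$

The three terms in (2) have a common explanation. An inner error of size $\delta$ perturbs the objective by a slowly varying term and a remainder of size $\Delta$. The remainder can cancel a slope $\varepsilon$ on a slab of width $h=\Delta/\varepsilon$. The modulus of continuity permits this when $h\gtrsim\delta$, and weak convexity permits it when $h\gtrsim\varepsilon/(1+\mu)$. A random perturbation of length $\sqrt\varepsilon$ stays inside the slab when $h\gtrsim\sqrt{\varepsilon/n}$. All three conditions hold exactly when $\varepsilon\lesssim R(n)$.

## 4 PROOF OF THE BOUNDS

### 4.1 Preliminaries

We have $\delta\le\sqrt\Delta\le\omega(\delta)\le1$. Hence $R(n)\ge\sqrt\Delta$ whenever $n^2\Delta\ge1$. Concavity and monotonicity of $\omega$ give
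$$\min\{s/\delta,1\}\,\omega(\delta)\le\omega(s)\le(1+s/\delta)\,\omega(\delta).\tag{4}$$

**Lemma 1 (Batch Averages)** Let $\bar\xi$ be the average of one of the three errors over a batch. Conditionally on the history before the batch, $\|\mathbf E\bar\xi\|_F\le\tau/N$ and $\mathbf E\|\bar\xi\|_F^2\le2\tau/N$.

*Proof.* For the first bound, sum the geometric series in Assumption 2. For the second, conditioning at time $s<t$ bounds the expected inner product of $\xi_s$ and $\xi_t$ by $\rho^{t-s}$, and $1+2\rho/(1-\rho)\le2\tau$. ■

For $a>0$ define the Huber function and a smoothed maximum by
$$H_a(x)=\max_{\|z\|\le a}\{z'x-\tfrac12\|z\|^2\},\qquad M_a(p,q)=\max_{0\le\pi\le1}\{(1-\pi)p+\pi q-\tfrac a2\pi^2\}.$$
The function $H_a$ is convex and 1-smooth, and its gradient is the maximizer. It equals $\|x\|^2/2$ for $\|x\|\le a$ and is at least $a\|x\|-a^2/2$ everywhere.

**Lemma 2 (Smoothed Maximum)**

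(a) $M_a$ is convex and nondecreasing in each argument, and $M_a(p+s,q+s)=M_a(p,q)+s$.

(b) Its gradient is $(1-\pi,\pi)$ with $\pi=\Pi_{[0,1]}((q-p)/a)$. It equals $p$ if $q\le p$, and $q-a/2$ if $q\ge p+a$.

(c) If $p,q$ are $L$-smooth functions with $\|\nabla p-\nabla q\|\le b$, then $M_a(p,q)$ is $(L+b^2/a)$-smooth.

*Proof.* Parts (a) and (b) follow from the definition. For (c), the gradient is $(1-\pi)\nabla p+\pi\nabla q$, and $\pi$ is $(b/a)$-Lipschitz. ■

### 4.2 The Lower Bound

In this subsection let
$$\varepsilon=R(n_T),\qquad h=\Delta/\varepsilon,\qquad \eta=2/\sqrt{n_T},\qquad \lambda=\sqrt\varepsilon/64.$$
The definition of $R$ and the inequality $\varepsilon\ge\sqrt\Delta$ give
$$\delta\le h\le\varepsilon\le\omega(\delta),\qquad \varepsilon/h\le1+\mu,\qquad \eta\sqrt\varepsilon\le2h.\tag{5}$$
Also $h\le\sqrt\Delta\le\sqrt\delta$ and $\eta^2\le4\sqrt\Delta\le4\sqrt\delta$. We choose $C_0$ so large that $h\le1/768$ and $\eta\le1/4$. Then (5) implies
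$$\lambda\eta\le\varepsilon/32,\qquad \varepsilon\eta\le\lambda/2.\tag{6}$$

Put $h_1=384h$, $D=2\varepsilon h_1=768\Delta$, and $Q=H_{200}$. Let $\psi$ be the odd function with $\psi'(s)=\Pi_{[0,1]}(|s|/h_1-1)$. It vanishes on $[-h_1,h_1]$ and satisfies $|\psi(s)|\le|s|$ and $|\psi(s)-s|\le2h_1$.

For a unit vector $u$, let $C_u=\{x:|u'x|\le\eta\|x\|\}$ and
$$A(x)=\max\{z'x-\tfrac12\|z\|^2:\ \|z\|\le\lambda,\ |u'z|\le\lambda\eta\}.$$
We define an objective, a masked version of it, and a radial function:
$$P(x)=M_\varepsilon\big(A(x),\varepsilon(1-u'x)\big),\qquad \tilde P(x)=M_\varepsilon\big(A(x),\varepsilon(1-\psi(u'x))\big),\qquad P_0(x)=M_\varepsilon\big(H_\lambda(x),\varepsilon\big).$$

**Lemma 3 (Hiding the Direction)**

(a) $P$ is convex and 5-smooth with $\|\nabla P\|\le1$. For $x\in X\cap C_u$ we have $P(x)-P(u)\ge\varepsilon/4$.

(b) $\tilde P$ is $\mathcal O(\varepsilon/h)$-smooth, $|\tilde P-P|\le D$, and $\|\nabla\tilde P-\nabla P\|\le\mathcal O(\varepsilon)$.

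(c) On $C_u$, the values and gradients of $\tilde P$ and $P_0$ coincide.

(d) If $\mu<\infty$, then $\tilde P+Q+\frac\mu2\|\cdot\|^2$ is convex on $\Re^n$.

*Proof.* (a) The function $A$ is nonnegative, convex and 1-smooth. Its gradient is the maximizer, so $\|\nabla A\|\le\lambda$. Lemma 2 gives convexity, the gradient bound, and the smoothness constant $1+(\lambda+\varepsilon)^2/\varepsilon\le5$. By (6), $P(u)=A(u)\le\lambda\eta\le\varepsilon/32$. For $x\in X\cap C_u$ we have $u'x\le1/4$, so $P(x)\ge M_\varepsilon(0,3\varepsilon/4)=9\varepsilon/32$.

(b) Smoothness follows from Lemma 2(c) and $\varepsilon/h\ge1$. The second arguments of $M_\varepsilon$ in $P$ and $\tilde P$ differ by at most $D$. Hence the values differ by at most $D$, and the weights $\pi$ by at most $2h_1$. The gradients therefore differ by at most $2h_1\lambda+\varepsilon=\mathcal O(\varepsilon)$.

(c) For $x\in C_u$, the maximizer defining $H_\lambda(x)$ is a multiple of $x$, so it is feasible in the definition of $A(x)$. Thus $A$ and $H_\lambda$ have the same value and gradient at $x$.

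If $\|x\|\le3\varepsilon/\lambda$, then $|u'x|\le192\eta\sqrt\varepsilon\le h_1$, so $\psi$ and $\psi'$ vanish at $u'x$. If $\|x\|>3\varepsilon/\lambda$, then (6) gives
$$A(x)\ge\lambda\|x\|-\lambda^2/2\ge\varepsilon+\varepsilon\eta\|x\|,$$
so $\pi=0$ in both $\tilde P$ and $P_0$. The claim follows in either case.

(d) It suffices to prove convexity near every point. For $\|x\|<200$ we have $Q=\|x\|^2/2$. By Lemma 2(a) we may move $(1+\mu)\|x\|^2/2$ inside both arguments of $M_\varepsilon$. Both then become convex, because $\varepsilon/h_1\le1+\mu$.

For $\|x\|\ge200$, the function $\tilde P$ is itself locally convex. If $|u'x|>2h_1$, this holds because $\psi$ is locally affine. Otherwise $|u'x|\le1$, and a choice of $z$ orthogonal to $u$ shows that $A(x)\ge199\lambda-\lambda^2/2>2\varepsilon$. Then $\tilde P=A$ near $x$. ■

Next we build an outer function that shows $P$ on $Y$ and $\tilde P$ a short distance away. Let
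$$\gamma=\delta/16,\qquad \ell=\lceil64\log T\rceil,\qquad \theta\in\{\pm\gamma/\sqrt\ell\}^\ell.$$
For $z\in\Re^\ell$ put
$$B_0(z)=\frac{32D}{\gamma^2}H_{2\gamma}(z),\qquad B_\theta(z)=B_0(\theta)+\nabla B_0(\theta)'(z-\theta)+2D,$$
$$\Phi(x,z)=M_D\big(\tilde P(x)+B_0(z),\ P(x)+B_\theta(z)\big).$$
We write points of $\Re^m$, $m=n+1+\ell$, as $y=\frac12(x,s,z)$. Define
$$g(x)=\tfrac12\big(x,-\tfrac12\|x\|^2,\theta\big),\qquad f(y)=c_0\big(\Phi(x,z)+Q(x)+s\big).$$
The reference function
$$f_0(y)=c_0\big(P_0(x)+B_0(z)+Q(x)+s\big)$$
depends on neither $u$ nor $\theta$.

**Lemma 4 (The Hard Instance)** For a small universal $c_0>0$, Assumption 1 holds and $F-c_0P$ is constant on $X$. The values and gradients of $f$ and $f_0$ coincide whenever $x\in C_u$ and $\|z-\theta\|\ge\gamma/2$.

*Proof.* For $\|z-\theta\|\le\gamma/2$ we have
$$B_0(z)-B_\theta(z)=16D\|z-\theta\|^2/\gamma^2-2D.$$
This difference is convex on $\Re^\ell$, so it is at least $2D$ for $\|z-\theta\|\ge\gamma/2$. At such points Lemma 3(b) gives $\pi=0$ in $\Phi$, and Lemma 3(c) proves the last assertion.

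At $z=\theta$, the second argument of $M_D$ exceeds the first by at least $D$, so $\pi=1$. Hence $F-c_0P$ is constant on $X$, and
$$\nabla f(g(x))=2c_0\big(\nabla P(x)+x,\ 1,\ \nabla B_0(\theta)\big).$$
Since $\|g(x)-g(\bar x)\|\ge\|x-\bar x\|/2$, the gradient of $f$ is $24c_0$-Lipschitz on $Y$. The conditions on $g$ are immediate.

It remains to check the global conditions. The gradients of $B_0$ and $B_\theta$ have norm $\mathcal O(\Delta/\delta)=\mathcal O(\omega(\delta))$. By Lemma 3 and (5), both arguments of $M_D$ are $\mathcal O(\omega(\delta)/\delta)$-smooth, and their gradients are within $\mathcal O(\omega(\delta))$ of $(\nabla P,0)$. Note that $\omega(\delta)^2/D=\mathcal O(\omega(\delta)/\delta)$.

Lemma 2 now shows that $\nabla\Phi-(\nabla P,0)$ has norm $\mathcal O(\omega(\delta))$ and Lipschitz constant $\mathcal O(\omega(\delta)/\delta)$. By (4), its modulus of continuity is $\mathcal O(\omega)$. The maps $\nabla P$ and $\nabla Q$ are bounded and Lipschitz with universal constants, so their moduli are $\mathcal O(\omega)$ too. Thus $\nabla f$ has norm $\mathcal O(c_0)$ and modulus $\mathcal O(c_0\omega)$.

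Finally, if $\mu<\infty$, Lemmas 2(a) and 3(d) show that $\Phi+Q+\frac\mu2\|x\|^2$ is convex. Hence $f+2c_0\mu\|y\|^2$ is convex. A small $c_0$ meets all the requirements. ■

We now specify the noise. Let $\nu_\theta$ be the product law on $\{\pm1/\sqrt\ell\}^\ell$ with mean $\theta$, and draw $\xi_1$ from it. At each later time, keep the previous value with probability $\rho$, and otherwise draw afresh from $\nu_\theta$. Repeating samples is the usual way to introduce a mixing time into a lower bound; compare (Duchi et al. 2012). Set
$$v_t=\tfrac12(0,0,\xi_t-\theta),\qquad \tilde v_t=0,\qquad w_t=0.$$
Then $\|v_t\|\le1$, $\mathbf Ev_t=0$, and $\mathbf E[v_t\mid\mathscr F_s]=\rho^{t-s}v_s$ for $1\le s<t$. So Assumption 2 holds. An inner query reveals nothing but $\xi_t$.

**Lemma 5 (Hiding the Range)** Let $\theta$ be uniform. Condition on the times of the fresh draws, and suppose that their number is $J\le16/\delta^2$. If $z$ is computed from $\xi_1,\dots,\xi_T$ and independent randomness, then
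$$\mathbf P(\|z-\theta\|<\gamma/2)\le e^{-\ell/32}.$$

*Proof.* In one coordinate, the two possible laws of a draw have Hellinger affinity $\sqrt{1-\gamma^2}$. The total variation distance between their $J$-fold products is therefore at most $\sqrt{1-(1-\gamma^2)^J}\le\gamma\sqrt J\le1/4$.

Given the data, the coordinates $\theta_i$ are independent. Let $p_i$ be the larger of the two posterior probabilities for $\theta_i$. The $p_i$ are independent, and $\mathbf Ep_i\le(1+1/4)/2=5/8$. Let $W$ count the indices with $z_i\theta_i>0$. Conditioning on the data and then applying Hoeffding's lemma gives
$$\mathbf Ee^{W/2}\le\mathbf E\prod_i\big(1+(e^{1/2}-1)p_i\big)\le\big(1+\tfrac58(e^{1/2}-1)\big)^\ell\le e^{5\ell/16+\ell/32}.$$
Thus $\mathbf P(W\ge3\ell/4)\le e^{-\ell/32}$. Each index with $z_i\theta_i\le0$ contributes at least $\gamma^2/\ell$ to $\|z-\theta\|^2$, so $\|z-\theta\|<\gamma/2$ implies $W>3\ell/4$. ■

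**Proof of Theorem 1.** Draw $u$ and $\theta$ independently and uniformly, and run the method with $f_0$ in place of $f$. Denote its outer queries by $\frac12(x_t,s_t,z_t)$ and its output by $\hat x$. These are functions of $\{\xi_t\}$ and the method's randomness, so they are independent of $u$.

For fixed $x$, the spherical cap bound (Ball 1997) gives $\mathbf P(x\notin C_u)\le2e^{-n\eta^2/2}=2/T^2$. Also $\mathbf EJ\le1+T/\tau\le2/\delta^2$, so $\mathbf P(J>16/\delta^2)\le1/8$. By Lemma 5 and a union bound, the event
$$\hat x\in C_u,\qquad x_t\in C_u\ \text{ and }\ \|z_t-\theta\|\ge\gamma/2\quad\text{for all }t\le T$$
has probability at least $1-1/8-1/T-2(T+1)/T^2\ge1/2$.

On this event, Lemma 4 and induction on $t$ show that the run with $f$ is identical to the run with $f_0$. Lemma 3(a) then gives $F(\hat x)-F^*\ge c_0\varepsilon/4$. Hence the expected error is at least $c_0\varepsilon/8$ for some $(u,\theta)$. ■

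### 4.3 The Upper Bound

We return to the parameters of Algorithm 1. Since $F-F^*\le1$ on $X$, we may assume $\varepsilon\le1/4$. We have $\delta\le\sqrt\Delta\le\varepsilon\le\omega(\delta)$ and $\delta\le1/10$. Consequently
$$h\le\varepsilon,\qquad \frac1\varepsilon\le K\le\min\Big\{\frac2{\varepsilon^2},\frac2\delta\Big\},\qquad N\ge1,\qquad \frac\tau N\le10K\delta^2\le20\delta.\tag{7}$$
Let $e_k=y_k-g(x_k)$ and $\Gamma_k=1+\|e_k\|^2/\delta^2$.

**Lemma 6 (Tracking Error)** For $1\le k\le K$ we have $\mathbf E\Gamma_k\le\mathcal O(K/k)$.

*Proof.* For $k\ge2$,
$$\|x_k-x_{k-1}\|\le\|x_k-\bar x_{k-1}\|+\|\bar x_{k-1}-x_{k-1}\|\le2\beta_k+2\beta_{k-1}\le8/k.$$
The summands in (3) are i.i.d. with mean $g(x+d)-g(x)$ and norm at most $\|d\|$. By Lemma 1, the error of $I(x,d)$ has conditional mean of norm at most $\|d\|\tau/N$ and conditional second moment $\mathcal O(\|d\|^2\tau/N)$.

Let $\iota_k$ be this error in Step 2, and put $W_k=k(k+1)/2$. Step 2 reads
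$$W_ke_k=W_{k-1}e_{k-1}+\chi_k,\qquad \chi_k=W_{k-1}\iota_k+k\bar v_k.$$
Given the first $k-1$ iterations, $\chi_k$ has mean of norm $\mathcal O(k\delta)$ and second moment $\mathcal O(k^2K\delta^2)$, by (7). Splitting $\sum_{i\le k}\chi_i$ into conditional means and martingale differences gives
$$\mathbf E\|W_ke_k\|^2\le\mathcal O(k^4\delta^2+k^3K\delta^2).$$
Dividing by $W_k^2\delta^2$ proves the claim. ■

Let $\mathscr G_k$ be the history through Step 2 of iteration $k$, and define
$$b_k=\nabla g(\hat x_k)\nabla f(\hat y_k)-\nabla F(\hat x_k).$$
This error may be as large as $\omega(\delta)$. The next lemma shows that its mean has the order $\varepsilon$.

**Lemma 7 (Gradient Error)** With probability 1,
$$\|\mathbf E[b_k\mid\mathscr G_k]\|\le\mathcal O(\varepsilon\Gamma_k),\qquad \mathbf E[\|b_k\|^2\mid\mathscr G_k]\le\mathcal O(\omega(\delta)^2\Gamma_k).$$

*Proof.* All expectations are conditional on $\mathscr G_k$. Put $p(x)=\nabla f(g(x))$. Smoothness on $Y$ makes $p$ 1-Lipschitz on $X$. Define
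$$\varphi(x,e)=f(g(x)+e)-F(x)-p(x)'e.$$
The mean value theorem and (4) give
$$|\varphi(x,e)|\le\|e\|\,\omega(\|e\|)\le2\Delta\big(1+\|e\|^2/\delta^2\big).\tag{8}$$
Write $x=x_k$ and fix a unit vector $d$.

*Case $r=0$.* Here $\|b_k\|\le\omega(\|e_k\|)$. By (4) this proves the second bound, and also the first if $\omega(\delta)\le\varepsilon$.

Otherwise, since $n\Delta^2>\varepsilon^3$, the minimum in (2) is the middle term, and so $(1+\mu)h\le\varepsilon$. The point $x^+=x+hd$ lies in $X$. Weak convexity of $f$ and smoothness of $g$ and $F$ give
$$f(g(x^+)+e_k)-f(g(x)+e_k)\ge h\,d'\nabla g(x)\nabla f(y_k)-(1+\mu)h^2/2,$$
$$F(x^+)-F(x)\le h\,d'\nabla F(x)+h^2.$$
Subtracting and using (8), we obtain
$$d'b_k\le\|e_k\|+4\Delta\Gamma_k/h+(3+\mu)h/2\le\mathcal O(\varepsilon\Gamma_k).$$

*Case $r=h\sqrt n$.* Let $U_i$ and $V$ be the variables of (3) in Step 3. The batches occupy deterministic times. By Assumption 2, the variables $Z=Z_k$, $\{U_i\}$ and $V$ are therefore independent. For $\zeta\in X$ define
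$$q(\zeta)=\frac1N\sum_{i=1}^N\big(r\nabla g(x+U_ir\zeta)'\zeta-g(x+r\zeta)+g(x)\big),\qquad e(\zeta)=e_k+q(\zeta)+rV'\zeta.$$
Then $\hat y_k=g(\hat x_k)+e(Z)$.

We first bound $e$. For fixed $\zeta$, the summands of $q$ are i.i.d. and centered, with norm at most $r^2\le\varepsilon$. By (7) and Lemma 1,
$$\mathbf E\|q(\zeta)\|^2\le\varepsilon^2/N\le\mathcal O(\delta^2),\qquad \frac{r^2}n\mathbf E\|V\|_F^2\le\frac{2h^2\tau}N\le\mathcal O(\delta^2).$$
Let $S$ be uniform on the unit sphere and independent of everything else. For any vector $a$ we have $\mathbf E(a'Z)^2\le\mathbf E(a'S)^2=\|a\|^2/n$ and $\mathbf E(a'S)^4\le3\|a\|^4/n^2$. Thus $\mathbf E[(a'S)^2|d'S|]\le\sqrt3\|a\|^2n^{-3/2}$. Applying these bounds to the columns of $V$ yields
$$\mathbf E\|e(Z)\|^2\le\mathcal O(\delta^2\Gamma_k),\qquad \mathbf E\big[(1+\|e(S)\|^2/\delta^2)\,|d'S|\big]\le\mathcal O(\Gamma_k/\sqrt n).\tag{9}$$

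Let $\partial$ denote differentiation in $\zeta$ along $d$. Each summand of $q$ is $3r$-Lipschitz in $\zeta$. By the theorems of Rademacher and Fubini, for almost every $\zeta$ its derivative exists almost surely. That derivative is centered, by dominated convergence. Hence
$$\mathbf E\|\partial e(Z)\|^2\le\mathcal O(r^2\tau/N)\le\mathcal O(r^2K\delta^2).\tag{10}$$

Put $j(\zeta)=\nabla f(g(x+r\zeta)+e(\zeta))-p(x+r\zeta)$, so that $b_k=\nabla g(\hat x_k)j(Z)$. By (4) and (9), $\mathbf E\|j(Z)\|^2\le\mathcal O(\omega(\delta)^2\Gamma_k)$. This proves the second bound.

For the first, consider the Lipschitz function $\phi(\zeta)=\varphi(x+r\zeta,e(\zeta))$. At $\zeta=Z$ the chain rule gives, almost surely,
$$r\,d'b_k=\partial\phi-j'\partial e+e'\partial[p(x+r\zeta)].\tag{11}$$
We bound the three terms in turn. The divergence theorem, (8) and (9) give
$$|\mathbf E\,\partial\phi(Z)|=n\,\big|\mathbf E[\phi(S)\,d'S]\big|\le\mathcal O(\sqrt n\,\Delta\Gamma_k)=\mathcal O(r\varepsilon\Gamma_k).$$
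The Cauchy–Schwarz inequality, (10), (7) and $\Delta\le\varepsilon^2$ give
$$\mathbf E|j'\partial e|\le\mathcal O(r\Delta\sqrt K\,\Gamma_k)\le\mathcal O(r\varepsilon\Gamma_k).$$
Since $p$ is 1-Lipschitz, the last term of (11) has expected absolute value at most $r\,\mathbf E\|e(Z)\|\le\mathcal O(r\varepsilon\Gamma_k)$. Dividing (11) by $r$ completes the proof, as $d$ was arbitrary. ■

**Proof of Theorem 2.** Define $\hat F(x)=\mathbf EF(x+rZ)$ on $X_0$, with $Z$ uniform on $X$. It is convex and 2-smooth, and $F\le\hat F\le F+\varepsilon$. The error $\sigma_k=G_k-\nabla\hat F(x_k)$ decomposes as
$$\sigma_k=b_k+\big(\nabla F(\hat x_k)-\nabla\hat F(x_k)\big)+\nabla g(\hat x_k)\bar w_k+\bar V_k\big(\nabla f(\hat y_k)+\bar w_k\big).$$
The second term is centered given $\mathscr G_k$ and has norm at most $4\sqrt\varepsilon$. For each of the last two, condition on the history before the batch of $\bar w_k$ or $\bar V_k$, respectively. Lemma 1 and (7) show that they have means $\mathcal O(\delta)$ and second moments $\mathcal O(K\delta^2)$.

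Since $K\varepsilon^2\ge\omega(\delta)\ge\max\{\varepsilon,\omega(\delta)^2\}$, Lemmas 6 and 7 give
$$\mathbf E\big\|\mathbf E[\sigma_k\mid\mathscr G_k]\big\|\le\mathcal O(\varepsilon K/k),\qquad \mathbf E\|\sigma_k\|^2\le\mathcal O(\varepsilon^2K^2/k).\tag{12}$$

We now follow the argument of Lan (2012). Let $x^\circ$ minimize $F$ over $X_0$, and put $\Psi_k=W_k(\hat F(\bar x_k)-\hat F(x^\circ))$. We have $\bar x_k-x_k=\beta_k(z_k-z_{k-1})$ and $W_k\beta_k^2\le2$. Smoothness and convexity therefore give
$$\Psi_k\le\Psi_{k-1}+k\nabla\hat F(x_k)'(z_k-x^\circ)+2\|z_k-z_{k-1}\|^2.$$
The projection in Step 5 satisfies
$$2\alpha k\,G_k'(z_k-x^\circ)\le\|z_{k-1}-x^\circ\|^2-\|z_k-x^\circ\|^2-\|z_k-z_{k-1}\|^2.$$
Combine these inequalities, using $\alpha\le1/8$ and
$$-k\sigma_k'(z_k-z_{k-1})\le\alpha k^2\|\sigma_k\|^2+\|z_k-z_{k-1}\|^2/(4\alpha).$$
Summing over $k$ yields
$$\Psi_K\le\frac1{2\alpha}+\sum_{k=1}^K\Big(\alpha k^2\|\sigma_k\|^2-k\sigma_k'(z_{k-1}-x^\circ)\Big).$$
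The point $z_{k-1}$ is $\mathscr G_k$-measurable, so (12) implies $\mathbf E\Psi_K\le\mathcal O(\varepsilon K^2)$. Thus $\mathbf E[F(\bar x_K)-F(x^\circ)]\le\mathcal O(\varepsilon)$.

It remains to undo the shrinking of $X$. Put $a=\sqrt\varepsilon\le1/2$. The point $\bar x_K$ is the midpoint of $\hat x$ and $x^-=(1-2a)\hat x$, so smoothness gives
$$F(\hat x)\le2F(\bar x_K)-F(x^-)+2\varepsilon.$$
If $x^*$ solves (1), then $(x^*+x^-)/2\in X_0$, and convexity gives $2F(x^\circ)\le F^*+F(x^-)$. Therefore
$$F(\hat x)-F^*\le2\big(F(\bar x_K)-F(x^\circ)\big)+2\varepsilon.$$
Taking expectations proves the bound. The last sentence of the theorem follows from the inequalities at the start of Section 4.1. ■

## 5 APPLICATION: LIPSCHITZ AND HÖLDER OUTER GRADIENTS

Let $T_e=T/\tau\ge C_0$ be the effective sample size, and let $L\ge1$ and $0<\nu\le1$. The table evaluates $R(n)$ for three moduli. Under the condition in the last column, the entries for general $f$ give the minimax error up to a factor $\mathcal O(\log^{1/3}T)$. The entries for convex $f$ give it up to a constant.

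| $\omega(s)$ | General $f$ ($\mu=\infty$) | Convex $f$ ($\mu=0$) | Condition |
|---|---|---|---|
| $\min\{Ls,1\}$ | $\min\{1,\ LT_e^{-1/2},\ (L\sqrt n/T_e)^{2/3},\ (n/T_e)^{1/3}\}$ | $\min\{(L/T_e)^{1/2},\ T_e^{-1/4}\}$ | $T_e\le\min\{Ln_T^2,n_T^4\}$ |
| $\min\{s^\nu,1\}$ | $\min\{T_e^{-\nu/2},\ (n/T_e^{1+\nu})^{1/3}\}$ | $T_e^{-(1+\nu)/4}$ | $T_e^{1+\nu}\le n_T^4$ |
| $1$ | $\min\{1,\ (n/T_e)^{1/3}\}$ | $T_e^{-1/4}$ | $T_e\le n_T^4$ |

The first row is the globally smooth setting in which Wang and Liu (2016) prove their bounds. There Algorithm 1 attains $\mathcal O(L\sqrt{\tau/T})$ in every dimension, and no dimension-free bound is better. The error is nevertheless smaller once $T_e$ exceeds $\max\{L^2,n^2/L^2\}$. For example, if $L=\sqrt n$, it is $(n/T_e)^{2/3}$ throughout $n\le T_e\le n^{5/2}/\log^2T$, up to the logarithmic factor. At $T_e=n^2$ this is $n^{-2/3}$. The dimension-free bound gives only $n^{-1/2}$, while a problem without composition can be solved to accuracy $n^{-1}$.

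The last row assumes smoothness on $Y$ alone, as in their Assumption 1(iii). For general $f$, every method then needs on the order of $n\tau/\log(n\tau)$ queries to reduce the error below a small constant, although $F$ is smooth and convex and all derivatives may be exact.

For convex $f$ the error is $\sqrt\Delta$. A similar square-root loss in the accuracy of inner values appears in the upper bounds of Zhang and Xiao (2021) for prox-linear methods. There is no conflict with the $T^{-1/2}$ rate of Zhang and Lan (2020), because one component of our inner function is concave.

## 6 SUMMARY

We have determined, in high dimension and up to a factor $\log^{1/3}T$, the minimax error for convex compositions on a ball with Markov samples. It depends on the behavior of the outer function at points that the inner function never reaches, through the three terms in (2).

The bounds are not shown to match when $n<\Delta^{-1/2}\log T$. The upper bound uses known parameters and noise that is unaffected by the queries. It is attained by Algorithm 1, so it does not settle the conjecture of Wang and Liu (2016) for unmodified SCGD.
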